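# Why Task Gradients Do Not Conflict: An Interaction Law for SGD on Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Data mixing methods such as PiKE rest on the empirical finding that domain gradients rarely conflict in language model pretraining. We derive this property from the training dynamics. Consider SGD with a small step size $\eta$ and batch size $b$ on any real-analytic likelihood model, possibly over-parameterized and singular, whose approximation error is polynomially smaller than $\eta$. Within $\eta^{-2}$ steps of the loss falling below a fixed level, the time-averaged inner product of the gradients of domains $j$ and $k$ becomes $\frac{\eta}{2b}\mathrm{Tr}(F_jF_k)+o(\eta)$, where $F_k$ is the Fisher matrix of domain $k$. The leading term is nonnegative for every mixture. For general losses whose noise-to-curvature ratios vary by a factor $\kappa$, the gradient cosine is at least $-\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. This bound is sharp and does not depend on the dimension or the number of tasks. The exponents in the conditions on time and approximation error are also sharp. Noise is necessary: the same tasks can reach maximal conflict under gradient descent and perfect alignment under SGD. Finally, we identify the quantity by which PiKE ranks domains in this regime.

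## 1 Introduction

Multi-task optimization has largely been organized around gradient conflict, meaning negative inner products between task gradients [1]. Measurements on language models find little of it. Wang et al. [2] related gradient similarity to linguistic proximity. Li et al. [3] found mostly nonnegative or slightly negative cosines in models with up to a billion parameters. They built the adaptive mixing method PiKE on this finding and analyzed it with low conflict as a hypothesis.

That hypothesis needs an explanation. At a stationary point of a mixture, the weighted task gradients sum to zero, so they must conflict unless they all vanish. High model capacity lets them all vanish, but it does not control the angles at which they do so. We therefore ask:

> *Why are task gradients free of conflict, how much conflict can remain, and what do their inner products measure?*

We answer these questions for the low-loss phase of constant-step SGD. The results require neither convexity nor a nondegenerate Hessian, and the minimizers need not form a manifold. Appendix A discusses related work.

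> **Key Results**
>
> 1. A formula gives the leading order of all gradient interactions along the SGD trajectory (Theorem 3.4).
> 2. Conflict obeys a bound that depends only on how uneven the noise is relative to curvature (Theorem 3.6).
> 3. For analytic language models of sufficient capacity, the interactions are Fisher inner products, which are nonnegative (Theorem 3.7).
> 4. In this regime PiKE ranks domains by their Fisher spectra (Corollary 3.8).
> 5. The conflict bound and the exponents for time and capacity cannot be improved, and the conclusion fails without noise (Theorem 4.1).

**Problem Definition and Notations.** Task $k\in\{1,\dots,K\}$ has a sample loss $\ell_k(\theta;z)$, with $\theta\in\mathbb R^d$ and $z\sim\mathcal D_k$. Its excess loss $\mathcal L_k\ge0$ is $\mathbb E\ell_k$ minus a constant, such as the entropy of the data. Write
$$H_k=\nabla^2\mathcal L_k,\qquad C_k=\mathrm{Cov}(\nabla\ell_k).$$
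We use the *Mix* batches of [3]. Each step draws $b_k\ge1$ independent fresh samples from task $k$ and averages all $b=\sum_kb_k$ sample gradients to obtain $G_t$. Thus
$$\theta_{t+1}=\theta_t-\eta G_t,\qquad \mathbb E_tG_t=\nabla f(\theta_t),\qquad f=\sum_kw_k\mathcal L_k,\quad w_k=b_k/b,$$
where $\mathbb E_t$ conditions on the first $t$ steps.

Fix a closed ball $\Theta$ of any radius. Let $\Theta_r$ be its closed $r$-neighborhood and $T_\Theta$ the first time SGD leaves $\Theta$. Asymptotics are for $\eta\to0$ with $d,K,b,\Theta$ fixed. The data may depend on $\eta$, provided the constants in our assumptions do not. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\eta^m)$ for every $m$.

## 2 Main Building Blocks

### Building Block #1: A Shared Minimizer Does Not Prevent Conflict

**Example 2.1.** Let $v_1,\dots,v_K\in\mathbb R^{K-1}$ be unit vectors with pairwise inner products $-1/(K-1)$, so that $\sum_kv_k=0$. For an integer $m\ge2$ and $\theta=(x,y)\in\mathbb R^{K-1}\times\mathbb R$, set
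$$\ell_k(\theta;\chi)=\tfrac12\|x-y^mv_k-\chi\|^2,\qquad \chi\text{ uniform on }\{\pm1\}^{K-1}.$$
Take $b_k=1$ and $\theta_0=(0,1)$. Every task is minimized at the origin, and $f=\frac12\|x\|^2+\frac12y^{2m}$.

Gradient descent keeps $x=0$ and sends $y$ to zero through positive values. Along this path $\nabla\mathcal L_k=(-y^mv_k,\;my^{2m-1})$. Every pairwise cosine therefore tends to $-1/(K-1)$, the smallest value that $K$ vectors can share. The limit violates the hypothesis of PiKE's convergence theorem. Under SGD, as we will see, every cosine tends to $+1$.

### Building Block #2: Log-Loss Noise Produces the Same Fluctuations for Every Mixture

At the optimum of a well-specified likelihood model, $C_k=H_k=F_k$. Linearizing SGD there gives the classical covariance equation [4, 5]
$$F\Sigma+\Sigma F=\frac\eta bF,\qquad F=\sum_kw_kF_k .$$
The matrix $\Sigma=\frac{\eta}{2b}I$ solves it for every $w$. A displacement $u$ creates task gradients $F_ku$. This suggests
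$$\mathbb E\langle\nabla\mathcal L_j,\nabla\mathcal L_k\rangle\approx\frac\eta{2b}\mathrm{Tr}(F_jF_k)\ge0 .$$

### Building Block #3: Flat Directions Must Be Controlled

The preceding calculation is only a heuristic, because minima of neural networks are typically singular [6]. In Example 2.1, the coordinate $y$ is invisible to the Hessian at the origin, yet it causes all of the conflict. For the fluctuations to dominate, the loss carried by such directions must be $o(\eta)$. The usual descent argument controls $\|\nabla f\|^2$ only at order $\eta$, which in the example still permits $y^{2m}\gg\eta$.

Our main technical step closes this gap. We track the loss after a long proximal step, which removes the fast fluctuations and retains the slow part. We show that SGD drives this quantity polynomially below $\eta$ and keeps it there.

## 3 Main Results

### 3.1 The Interaction Law

**Assumption 3.1 (Regularity).** On $\Theta_3$, each $\mathcal L_k$ is nonnegative and $C^4$, and it is bounded together with its derivatives up to order four. Sample gradients are unbiased and bounded, and $C_k$ is Lipschitz.

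**Assumption 3.2 (Noise follows curvature).** There are constants $0<\tau_-\le\tau_+$ and $C_0$ such that, on $\Theta_1$ and for every $k$,
$$\tau_-H_k-C_0\sqrt{\mathcal L_k}\,I\preceq C_k\preceq\tau_+H_k+C_0\sqrt{\mathcal L_k}\,I .$$
We write $\kappa=\tau_+/\tau_-$.

**Assumption 3.3 (Low-loss region).** There are constants $q\in[3/2,2)$, $\gamma,c_0>0$ and $0<\varepsilon_0<\varepsilon_1$ such that $\theta_0\in\Theta$, $f(\theta_0)\le\varepsilon_0$, and
$$\|\nabla f\|^2\ge c_0f^q\quad\text{on }\{\theta\in\Theta_1:\eta^{1+\gamma}\le f(\theta)\le\varepsilon_1\}.$$

Assumption 3.3 remains true if $q$ is increased or $\gamma$ is decreased. We therefore take $q+2\gamma<2$. Section 3.3 verifies all three assumptions for language models.

Fix any $M\ge2$ and let
$$\mathcal I=\{t:\ \eta^{-q-\gamma}\le t\le\eta^{-M},\ t<T_\Theta\}.$$
A *window* is an interval $W\subseteq\mathcal I$ of at least $\eta^{-3/2}$ steps. Its interaction matrix is
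$$\Gamma_{jk}=\frac1{|W|}\sum_{t\in W}\langle\nabla\mathcal L_j(\theta_t),\nabla\mathcal L_k(\theta_t)\rangle .$$

**Theorem 3.4 (Interaction law).** *Suppose Assumptions 3.1–3.3 hold. There are a constant $\alpha>0$, a lag $n\le\eta^{-3/2}$, and symmetric matrices $S_t$ determined by the first $t-n$ steps, with $\tau_-I\preceq S_t\preceq\tau_+I$, such that the following hold w.o.p.*

*(i) For every window and all $j,k$,*
$$\Gamma_{jk}=\frac{\eta}{2b}\cdot\frac1{|W|}\sum_{t\in W}\mathrm{Tr}\big(H_j(\theta_t)S_tH_k(\theta_t)\big)+O(\eta^{1+\alpha}).$$

*(ii) For every $t\in\mathcal I$, the conditional law of $\sqrt{2b/\eta}\,(\nabla\mathcal L_k(\theta_t))_{k\le K}$ given the first $t-n$ steps is within Lévy–Prokhorov distance $o(1)$ of the law of*
$$\big(H_k(\theta_{t-n})S_t^{1/2}Z\big)_{k\le K},\qquad Z\sim\mathcal N(0,I_d).$$

All proofs are in Appendix B. The next result shows that stopping at $T_\Theta$ does not make the theorem vacuous, even if the set of minimizers is unbounded.

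**Proposition 3.5.** *Under the same assumptions, if $f>\varepsilon_1$ on $\Theta_1\setminus\Theta$, then $T_\Theta>\eta^{-M}$ w.o.p. In general, for fixed $\theta_0$ in the interior of $\Theta$,*
$$\mathbb P(T_\Theta\le\eta^{-2+\gamma})\le\frac{C f(\theta_0)^{1-q/2}}{\mathrm{dist}(\theta_0,\partial\Theta)}+o(1).$$

### 3.2 A Sharp Bound on Conflict

In the terminology of [3], gradients are *$\underline c$-conflicted* at a point if, for all $j\ne k$,
$$\langle\nabla\mathcal L_j,\nabla\mathcal L_k\rangle\ge-\underline c\,\big(\|\nabla\mathcal L_j\|^2+\|\nabla\mathcal L_k\|^2\big).$$
Define
$$c_\kappa=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad r_\kappa=\frac{2\sqrt\kappa}{1+\kappa}.$$

**Theorem 3.6 (Low conflict).** *Suppose Assumptions 3.1–3.3 hold.*

*(i) W.o.p., for every window and all $a,a'\in[0,1]^K$,*
$$a^\top\Gamma a'\ge-c_\kappa\sqrt{(a^\top\Gamma a)(a'^\top\Gamma a')}-o(\eta),\qquad a^\top\Gamma a\ge r_\kappa\sum_ka_k^2\Gamma_{kk}-o(\eta).$$

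*(ii) Suppose also that, on $\Theta\cap\{f\le\varepsilon_1\}$, each $\|H_k\|$ is bounded away from zero and $\|H_k\|_F^2\ge r\|H_k\|^2$. Let $x>0$ and $\underline c=c_\kappa/2+x\le1/2$. For any deterministic $t=t(\eta)$,*
$$\mathbb P\big(t\in\mathcal I\text{ and the gradients at }\theta_t\text{ are not }\underline c\text{-conflicted}\big)\le\binom K2e^{-x^2r/(8\kappa)}+o(1).$$

*Remark 1.* Conflict is of second order in the unevenness of the noise: $c_1=0$, $c_2<0.03$ and $c_4=1/9$. Part (ii) gives the condition of [3] at individual checkpoints, with a failure probability exponentially small in the stable rank $r$.

*Remark 2.* Pairwise bounds alone give $\|\sum_k\nabla\mathcal L_k\|^2\ge(1-2\underline c(K-1))\sum_k\|\nabla\mathcal L_k\|^2$ [3], which is vacuous for large $K$. For time averages, part (i) replaces this factor by $r_\kappa>0$ for every $K$.

### 3.3 Language Models

Let prompts $x$ and continuations $y$ range over finite sets. Let $p_\theta(y|x)>0$ be real-analytic in $\theta\in\mathbb R^d$. This includes transformers with softmax attention, GELU or SiLU activations, and normalization layers with a positive stabilizing constant.

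Domain $k$ draws $x$ from a fixed distribution and then draws $y\sim\mathcal D_k(\cdot|x)$. The loss is $\ell=-\log p_\theta(y|x)$, and
$$\mathcal L_k=\mathbb E_{x\sim\mathcal D_k}\mathrm{KL}\big(\mathcal D_k(\cdot|x)\,\|\,p_\theta(\cdot|x)\big),\qquad F_k=\mathbb E_{x\sim\mathcal D_k,\;y\sim p_\theta(\cdot|x)}\big[\nabla\ell\,\nabla\ell^\top\big].$$

For a fixed $\theta^\star$, let $f^\star$ be the mixture loss obtained by replacing each $\mathcal D_k(\cdot|x)$ with $p_{\theta^\star}(\cdot|x)$. Choose $\varepsilon_1>0$ so that $f^\star$ has no critical point in $\Theta_1$ with value in $(0,\varepsilon_1]$. Analyticity guarantees that such a level exists.

**Theorem 3.7.** *Suppose $\max_k\mathcal L_k(\theta^\star)\le\eta^{1+\gamma_0}$ for some fixed $\gamma_0>0$. Start SGD in $\Theta$ with $f(\theta_0)\le\varepsilon_0<\varepsilon_1$. Then Assumptions 3.1–3.3 hold with $\tau_-=\tau_+=1$. Consequently, w.o.p., on every window,*
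$$\Gamma_{jk}=\frac{\eta}{2b}\cdot\frac1{|W|}\sum_{t\in W}\mathrm{Tr}\big(F_j(\theta_t)F_k(\theta_t)\big)+o(\eta).$$

*Remark 3.* Every summand is nonnegative, and the mixture affects it only through the location $\theta_t$. Gradient similarity therefore measures the overlap of the Fisher matrices. For next-token prediction with a trainable output bias, the bias block keeps $\|F_k\|$ bounded away from zero. The error term is then negligible relative to $\Gamma_{kk}$.

*Remark 4.* Resampling and loss weighting act differently. Changing $b_k$ leaves $\kappa=1$. Multiplying $\ell_k$ by $a_k>0$ scales $H_k$ by $a_k$ and $C_k$ by $a_k^2$, which gives $\kappa=\max_ka_k/\min_ka_k$.

### 3.4 What PiKE Computes

Every $T_0$ steps, PiKE multiplies its weight $\tilde w_k$ for task $k$ by
$$\exp\Big(\zeta_1\|\nabla\mathcal L_k\|^2-\frac{\zeta_2}{2b}\sigma_k^2\Big),$$
then normalizes and rounds the weights to batch sizes. We give it the exact statistics, with $\sigma_k^2=\mathrm{Tr}\,C_k$, and require the rounding to keep $b_k\ge1$. As in its derivation [3], we take $\zeta_2=L\eta\zeta_1$ for a constant $L$.

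**Corollary 3.8.** *In the setting of Theorem 3.7, choose $\varepsilon_1,q,\gamma$ valid for all of the finitely many batch compositions, and let $T_0\ge\eta^{-q-\gamma}$. Put*
$$s_k=\|F_k\|_F^2-L\,\mathrm{Tr}F_k .$$
*W.o.p., for every $R\ge\eta^{-\gamma}$ with $RT_0\in\mathcal I$, the updates at times $T_0,\dots,RT_0$ change $\log(\tilde w_j/\tilde w_k)$ by*
$$\frac{\zeta_1\eta}{2b}\sum_{i=1}^R\big(s_j(\theta_{iT_0})-s_k(\theta_{iT_0})+o(1)\big).$$

Suppose one domain has the strictly largest score $s_k$ at every zero of $f^\star$ in $\Theta$. Then the relative weight of every other domain decays exponentially in $R$. Giving the favored domain more data does not reverse this, because its gradient norm is sustained by noise.

## 4 Tightness

**Theorem 4.1.**

*(i) **The constant.** For every $\kappa>1$ and $c<c_\kappa$, there are four linear regression tasks in $\mathbb R^2$ satisfying Assumptions 3.1–3.3 for which, w.o.p., $\Gamma_{12}<-c\sqrt{\Gamma_{11}\Gamma_{22}}$ on every window.*

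*(ii) **The time scale.** Example 2.1 satisfies the assumptions with $\kappa=1$ and $q=2-1/m$. For every sufficiently small $\gamma>0$, all pairwise gradient cosines under SGD converge in probability*
$$\text{to }-\frac1{K-1}\text{ at }t=\lceil\eta^{-q+\gamma}\rceil,\qquad\text{and to }+1\text{ at }t=\lceil\eta^{-q-\gamma}\rceil .$$

*(iii) **The capacity.** For every $\gamma\in(0,1)$, there is a two-domain likelihood model with $\max_k\mathcal L_k(\theta^\star)=O(\eta^{1-\gamma})$ and the following property. SGD started at $\theta^\star$ has gradient cosine $-1$ on an expected fraction $1-O(\eta^\gamma)$ of its steps, over any horizon.*

Part (ii) shows that the exponent $q$ is sharp. Letting $m$ grow shows that no exponent below $2$ works for all analytic models. Example 2.1 and part (iii) together show that low conflict needs both noise and capacity.

## 5 Conclusion

In the low-loss phase of SGD, gradient interactions are determined by curvature and noise. They are nonnegative to leading order for log-loss models of sufficient capacity, and they obey a sharp bound when the noise is uneven. Low measured conflict therefore does not show that the tasks would cooperate under noiseless training. The law also makes two testable predictions: squared gradient norms scale as $\eta/b$, and gradient cosines follow normalized Fisher inner products.

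The results have limits. They concern plain SGD, whereas the experiments in [3] use AdamW. They are asymptotic in $\eta$ for a fixed model, and the required step size depends on that model. We have not tested whether current language models meet the capacity condition. Extending the law to adaptive optimizers and to mixtures that change at every step remains open.

## Appendix A. Related Work

**Gradient Conflict.** Earlier work mitigates conflict [1, 2], assumes it is small [3], or tests whether it explains transfer [11]. Zhu et al. [12] bound cross-task cosines under structural assumptions, including a shared dominant direction. Sweeney [13] studies the normalized Fisher inner product as a measure of task similarity. Theorem 3.7 shows that SGD makes the similarity of mean gradients follow this quantity. We know of no earlier derivation of low conflict from nonlinear training dynamics.

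**Fluctuations of SGD.** The isotropic covariance in Building Block #2 is known [4, 5]. Blanc et al. [8] analyze label noise locally, and Li, Wang and Arora [9] treat smooth manifolds of minimizers with nondegenerate normal Hessian. Zhang et al. [10] show that flat minima can in general produce larger, non-Gaussian fluctuations.

The closest analysis is that of Damian, Ma and Lee [7]. Under a Łojasiewicz inequality and without a spectral gap, they couple label-noise SGD to an Ornstein–Uhlenbeck process. Our Lemma B.5 is a coupling of that kind. Their main theorem starts near a point whose loss is already polynomially below the noise level. It follows the run until an approximate stationary point of an implicit regularizer is reached. We prove that SGD itself enters this regime from constant loss, in a time with the optimal exponent, and remains in it over every polynomial horizon before leaving $\Theta$.

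**Tools.** Lemma B.1 adapts the estimates for nonnegative functions of Fefferman and Phong [14]. Proximal potentials for SGD appear in [15]. We use the loss at the proximal point rather than the Moreau envelope, which gains a factor of the proximal parameter in the noise term. Lemma B.4 is a standard exponential drift argument [16]. The rank-one case of (8) below is a form of Wielandt's inequality.

## Appendix B. Derivations and Proofs

We write $\lesssim$ for inequality up to a constant independent of $\eta$, and $\|u\|_B^2=u^\top Bu$. The step size is sufficiently small throughout. Put
$$\nu=\min\{\gamma,2-q\}/40,\qquad\Lambda=\log(1/\eta).$$
For a *scale* $\varepsilon\in[\eta^{1-\nu},4\eta^{1/2}]$, define
$$\mu=\sqrt\varepsilon\,\eta^{-4\nu},\qquad\omega=\sqrt\varepsilon\,\eta^{-2\nu},\qquad h=\varepsilon\eta^{2\nu},\qquad n=\lceil1/(\eta\omega)\rceil .$$
Then $\sqrt\eta\ll\sqrt\varepsilon\ll\omega\ll\mu\ll1$ and $h\ge\eta^{1+\nu}$.

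### B.1 Local Geometry at Small Loss

**Lemma B.1.** *Let $\varphi\in\{f,\mathcal L_1,\dots,\mathcal L_K\}$, and let $z\in\Theta_1$ satisfy $\varphi(z)\lesssim\varepsilon$. Put $B=\nabla^2\varphi(z)+\mu I$. Then:*

*(a) $\nabla^2\varphi(z)\succeq-C\sqrt{\varphi(z)}\,I$, and hence $B\succeq\mu I/2$.*

*(b) $|\nabla^3\varphi(z)[u,v,v']|\lesssim\|u\|_B\|v\|\|v'\|+\|u\|\|v\|_B\|v'\|+\|u\|\|v\|\|v'\|_B$.*

*(c) If $\|u\|_B\le\mu$, then $\pm\big(\nabla^2\varphi(z+u)-\nabla^2\varphi(z)\big)\preceq C\mu^{-1}\|u\|_BB$.*

*(d) $\|\nabla\varphi(z)\|_{B^{-1}}\lesssim\sqrt{\varphi(z)}$.*

*The same statements hold with $\omega$ in place of $\mu$.*

*Proof.* For a unit vector $v$ and $0<s\le1$, nonnegativity of $\varphi(z\pm sv)$ gives
$$\Big|s\langle\nabla\varphi,v\rangle+\frac{s^3}6\nabla^3\varphi[v,v,v]\Big|\le\varphi+\frac{s^2}2\nabla^2\varphi[v,v]+Cs^4,\tag{1}$$
with everything evaluated at $z$. The right side is nonnegative. Taking $s=\varphi(z)^{1/4}$, or $s\to0$ if $\varphi(z)=0$, proves (a).

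Next take $s=c\|v\|_B$, with a constant $c$ that ensures $s\le1$. The right side of (1) is $O(s^4)$ at both $s$ and $s/2$. Eliminating the linear term gives $|\nabla^3\varphi[v,v,v]|\lesssim\|v\|_B$. Polarization for three unit vectors, followed by rescaling, proves (b).

Part (c) follows from (b), the bound on fourth derivatives, and $\|v\|^2\le2\|v\|_B^2/\mu$.

For (d), the case $\varphi(z)=0$ is immediate. Otherwise move from $z$ in the direction $-B^{-1}\nabla\varphi$ by $B$-length $\sqrt{\varphi(z)}$. By (c), $0\le C\varphi-\sqrt\varphi\,\|\nabla\varphi\|_{B^{-1}}$. ∎

### B.2 The Loss After a Proximal Step

Write $B(z)=\nabla^2f(z)+\mu I$. For $\theta\in\Theta_{1/2}$ with $f(\theta)<2\varepsilon$, define
$$p(\theta)=\underset{\|z-\theta\|\le1/2}{\arg\min}\Big\{f(z)+\frac\mu2\|z-\theta\|^2\Big\},\qquad V(\theta)=f(p(\theta)).$$

**Lemma B.2.** *The minimizer $p=p(\theta)$ is unique and is $C^2$ in $\theta$. Put $u=\theta-p$, $g=\nabla f(p)$, $B=B(p)$ and $J=\mu B^{-1}$. Then:*

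*(a) $V(\theta)\le f(\theta)$, $g=\mu u$, $\|u\|^2\le4\varepsilon/\mu$ and $\|u\|_B\lesssim\sqrt\varepsilon$. As quadratic forms, $B=(1+o(1))B(\theta)$.*

*(b) $Dp=J$, $\nabla V=Jg$, and for every $v$,*
$$\|D^2p[v,v]\|\lesssim\|v\|_{B^{-1}}^2,\qquad|\nabla^2V[v,v]|\lesssim(\mu^2+\|g\|)\|v\|_{B^{-1}}^2 .$$

*(c) $\|J\nabla f(\theta)-g\|\lesssim\eta^{4\nu}\|g\|$.*

*Proof.* Comparison with $z=\theta$ shows that any minimizer satisfies $f(p)\le f(\theta)$ and $\|u\|^2\le4\varepsilon/\mu\ll\sqrt\varepsilon$. It is therefore interior, and $g=\mu u$. Expanding $f$ at $\theta$ with Lemma B.1(b,d) gives
$$2\varepsilon\ge f(p)\ge\tfrac12\|u\|_{B(\theta)}^2-C\sqrt\varepsilon\,\|u\|_{B(\theta)}-C\varepsilon .$$
Thus all minimizers lie in an ellipsoid $\|z-\theta\|_{B(\theta)}\le C\sqrt\varepsilon$. On it, Lemma B.1(c) gives $B(z)=(1+o(1))B(\theta)$, so the objective is strictly convex. This proves uniqueness and (a). Uniqueness implies continuity of $p$, and the implicit function theorem gives smoothness.

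Differentiating $\nabla f(p)+\mu(p-\theta)=0$ twice yields
$$Dp=J,\qquad D^2p[v,v]=-B^{-1}\nabla^3f(p)[Jv,Jv,\cdot].$$
Since $\|B^{-1}\|\le2/\mu$ and $\|Jv\|^2\le2\mu\|v\|_{B^{-1}}^2$, the bound on $D^2p$ follows. Also,
$$\nabla^2V[v,v]=\nabla^2f(p)[Jv,Jv]+\langle g,D^2p[v,v]\rangle .$$
The first term has absolute value at most $\|Jv\|_B^2=\mu^2\|v\|_{B^{-1}}^2$. This proves (b).

For (c), write $\nabla f(\theta)=g+\nabla^2f(p)u+E=Bu+E$. Then $J\nabla f(\theta)-g=JE$. If $a$ is a unit vector and $v=Ja$, then $\|v\|\le2$ and $\|v\|_B\le\sqrt{2\mu}$. Lemma B.1(b) at $p$ gives
$$|\langle E,v\rangle|\lesssim\|u\|_B\|u\|+\sqrt\mu\|u\|^2+\|u\|^3\lesssim\sqrt\varepsilon\,\|u\|=\eta^{4\nu}\|g\|.\qquad∎$$

**Lemma B.3.** *Suppose $\theta_t\in\Theta$ and $f(\theta_t)\le\varepsilon$. Let $g=\nabla f(p(\theta_t))$ and $\Delta=V(\theta_{t+1})-V(\theta_t)$. For $\lambda=c/(\eta\mu)$ with a small constant $c$,*
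$$\mathbb E_t\Delta\le-\tfrac12\eta\|g\|^2+C\eta^2\mu^2,\qquad\mathbb E_te^{\lambda\Delta}\le\exp\Big(-\lambda\eta\big(\tfrac14\|g\|^2-C\eta\mu^2\big)\Big).$$

*Proof.* Let $B=B(\theta_t)$. Along the step, $f\le\varepsilon+C\eta\sqrt\varepsilon+C\eta^2<2\varepsilon$. The matrices $B(\cdot)$ and $B(p(\cdot))$ remain comparable to $B$, because $\eta\ll\mu$. The vector $\mu(\theta-p(\theta))$ changes by $O(\mu\eta)=O(\mu^2)$. Lemma B.2(b) therefore gives
$$\Delta=-\eta\langle Jg,G_t\rangle+O\big(\eta^2(\mu^2+\|g\|)\|G_t\|_{B^{-1}}^2\big).$$

Boundedness of $G_t$ gives $\|G_t\|_{B^{-1}}^2\lesssim1/\mu$. Assumption 3.2 gives $\mathrm{Cov}_t(G_t)\preceq CB$. With Lemma B.1(d), this yields $\mathbb E_t\|G_t\|_{B^{-1}}^2\lesssim1$.

By Lemma B.2(c), the mean of the first term of $\Delta$ is $-(1+o(1))\eta\|g\|^2$. The first claim follows from $C\eta^2\|g\|\le\frac14\eta\|g\|^2+C^2\eta^3$ and $\eta\le\mu^2$.

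Moreover, $\|Jg\|\le2\|g\|\lesssim\mu$ and $\|Jg\|_B^2\lesssim\mu\|g\|^2$. Hence $|\Delta|\lesssim\eta\mu$, and
$$\mathbb E_t\Delta^2\lesssim\eta^2\mu\|g\|^2+\eta^4(\mu^4+\|g\|^2)/\mu\lesssim\eta\mu\,\big(\eta\|g\|^2+\eta^2\mu^2\big).$$
The second claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. ∎

**Lemma B.4.** *Let $X_t\ge0$ be adapted with $X_0\le x_0$, and let $\sigma$ be a stopping time. Let $\rho\in(0,1)$ and $\lambda,h>0$. Suppose that on $\{t<\sigma\}$,*
$$\mathbb E_te^{\lambda(X_{t+1}-X_t)}\le e^{-\lambda\rho(X_t-2h)} .$$
*Then $\mathbb P\big(t\le\sigma,\ X_t>(1-\rho)^tx_0+3h\big)\le e^{-\lambda h}$.*

*Proof.* Set $m_t=\mathbb E[\mathbf 1_{t\le\sigma}e^{\lambda(X_t-2h)}]$. The hypothesis and Jensen's inequality give $m_{t+1}\le m_t^{1-\rho}$. Hence $m_t\le e^{\lambda(1-\rho)^tx_0}$. Apply Markov's inequality. ∎

### B.3 Linearization over One Block

Call a time $s$ *good at scale $\varepsilon$* if $\theta_s\in\Theta$, $f(\theta_s)\le\varepsilon$ and $V(\theta_s)\le4h$. For such a time, let $p=p(\theta_s)$ and let $A$ be the positive semidefinite part of $\nabla^2f(p)$. In this subsection and the next, put
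$$B=A+\omega I,\qquad P=I-\eta A .$$
Diagonalizing $A$ gives
$$\eta\|BP^i\|\le\frac1{i+1}+\eta\omega,\qquad\eta\sum_{i<n}BP^{2i}\preceq CI,\qquad\|BP^{2n}\|\lesssim\omega .\tag{2}$$

**Lemma B.5.** *Condition on the past at a good time $s$. There are bounded martingale differences $\xi_0,\dots,\xi_{n-1}$ such that $\psi=-\eta\sum_{i<n}P^{n-1-i}\xi_i$ satisfies, w.o.p.,*
$$\|\psi\|_B\le\sqrt\eta\,\Lambda,\qquad\|\theta_{s+n}-p-\psi\|_B\lesssim\sqrt h\,\Lambda,\qquad f(\theta_{s+n})\le\varepsilon\eta^{\nu/2}.$$
*Moreover, there is a matrix $S$, determined at time $s$, with $\tau_-I\preceq S\preceq\tau_+I$ and*
$$\frac{2b}\eta\,\mathbb E_s\psi\psi^\top=S-\tau_-P^{2n}+O(\eta^{2\nu}).$$

*Proof.* Lemma B.1(a) gives $\|A-\nabla^2f(p)\|\lesssim\eta^{2\nu}\omega$. We may therefore use the $\omega$ version of that lemma with the present $B$.

Let $u_i=\theta_{s+i}-p$. By Lemma B.2, $\|u_0\|_B\le C_1\sqrt\varepsilon$ for a constant $C_1\ge1$. Let $\iota$ be the first index with $\|u_\iota\|_B>2C_1\sqrt\varepsilon$. Before $\iota$, the iterates are within $o(1)$ of $\theta_s$, lie in $\Theta_1$, and satisfy $f\lesssim\varepsilon$. Define
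$$\xi_i=\mathbf 1_{i<\iota}\big(G_{s+i}-\nabla f(\theta_{s+i})\big),\qquad\psi_i=-\eta\sum_{l<i}P^{i-1-l}\xi_l .$$
Apply Azuma's inequality in each eigendirection of $A$, using the middle bound in (2). It gives $\max_{i\le n}\|\psi_i\|_B\le\sqrt\eta\,\Lambda$ with failure probability $O(ne^{-c\Lambda^2})$.

For $i\le\min\{\iota,n\}$,
$$u_i=P^iu_0+\psi_i-\eta\sum_{l<i}P^{i-1-l}E_l,\qquad E_l=\nabla f(p+u_l)-Au_l .$$
Lemma B.1(c,d) gives $\|E_l\|_{B^{-1}}\lesssim\sqrt h+\eta^{2\nu}\sqrt\varepsilon\lesssim\sqrt h$. By the first bound in (2), the last sum has $B$-norm $O(\sqrt h\,\Lambda)$. On the Azuma event, $\|u_i\|_B\le(C_1+o(1))\sqrt\varepsilon$, so $\iota>n$.

Furthermore, $\|P^nu_0\|_B^2\lesssim\omega\|u_0\|^2\lesssim\omega\varepsilon/\mu=h$. This proves the approximation by $\psi=\psi_n$. Lemma B.1(c,d) then gives
$$f(\theta_{s+n})\lesssim h+\|u_n\|_B^2\lesssim(h+\eta)\Lambda^2\ll\varepsilon\eta^{\nu/2}.$$

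It remains to compute the covariance. Before $\iota$, the conditional covariance of $\xi_i$ is $b^{-1}\sum_kw_kC_k(\theta_{s+i})$. Assumption 3.2, Lemma B.1(c), and the negligible probability of $\iota\le n$ give
$$\tau_-A-C\eta^{2\nu}B\preceq b\,\mathbb E_s\xi_i\xi_i^\top\preceq\tau_+A+C\eta^{2\nu}B .$$
Conjugate by $P^{n-1-i}$ and sum. Use (2) and the identity
$$2\eta\sum_{i<n}AP^{2i}=(I-\eta A/2)^{-1}(I-P^{2n}).$$
It follows that the spectrum of $\frac{2b}\eta\mathbb E_s\psi\psi^\top+\tau_-P^{2n}$ lies within $O(\eta^{2\nu})$ of $[\tau_-,\tau_+]$. Clipping its eigenvalues to this interval defines $S$. ∎

### B.4 Proof of Theorem 3.4

Claims about the trajectory below concern times $t\le\eta^{-M}$ with $t<T_\Theta$. Union bounds over polynomially many events preserve overwhelming probability. For any $h'\ge\eta^{1+\gamma}$, Assumption 3.3 implies
$$\|\nabla f\|^2\ge c_0(h')^{q-1}(f-h')\quad\text{on }\Theta_1\cap\{f\le\varepsilon_1\}.\tag{3}$$

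**Step 1: Reaching the first scale.** Smoothness gives $f(\theta_{t+1})-f(\theta_t)\le-\eta\langle\nabla f(\theta_t),G_t\rangle+C\eta^2$. By Hoeffding's lemma, for $\lambda=c/\eta$,
$$\mathbb E_te^{\lambda(f(\theta_{t+1})-f(\theta_t))}\le\exp\Big(-\lambda\eta\big(\tfrac14\|\nabla f(\theta_t)\|^2-C\eta\big)\Big).$$
Take $h_0=\sqrt\eta$ and $\rho_0=c_0\eta h_0^{q-1}/4$. Since $\eta\ll h_0^q$, (3) lets us apply Lemma B.4, stopping when $f>\varepsilon_1$ or the iterate leaves $\Theta$. W.o.p., up to and including that stopping time,
$$f(\theta_t)\le(1-\rho_0)^t\varepsilon_0+3h_0<\varepsilon_1 .\tag{4}$$
Thus only an exit from $\Theta$ can cause stopping. Moreover, $f\le4\sqrt\eta$ after $N_0=\lceil\Lambda/\rho_0\rceil\lesssim\eta^{-(q+1)/2}\Lambda$ steps.

**Step 2: Descending through the scales.** Suppose that, w.o.p., $f\le\varepsilon$ from some deterministic time on. We have
$$\eta\mu^2/h^q=\eta^{1-10\nu}h^{1-q}\le\eta^{2-q-11\nu}\to0 .$$
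By Lemma B.3 and (3) at the point $p(\theta_t)$, Lemma B.4 applies to $V(\theta_t)$ with $\rho=c_0\eta h^{q-1}/4$ and $\lambda=c/(\eta\mu)$. Here we stop when $f>\varepsilon$ or the iterate leaves $\Theta$.

Since $\lambda h\gtrsim\eta^{-1/3}$, w.o.p. all times are good after a further $\lceil\Lambda/\rho\rceil$ steps. By Lemma B.5, after $n$ more steps we may replace $\varepsilon$ by $\max\{\varepsilon\eta^{\nu/2},\eta^{1-\nu}\}$. As $q\ge3/2$, this stage takes at most
$$N_\varepsilon=2\eta^{-1-3\nu}\varepsilon^{1-q}\le2\eta^{-q-3\nu}\tag{5}$$
steps.

After $O(1/\nu)$ stages we reach $\varepsilon=\eta^{1-\nu}$, and we run one more stage at that scale. Hence, w.o.p., every $s\ge\frac12\eta^{-q-\gamma}$ is good at this scale. Fix it from now on. Then
$$h=\eta^{1+\nu},\qquad\omega=\eta^{1/2-5\nu/2},\qquad n\le\eta^{-3/2+2\nu}.$$
In particular, w.o.p. $t-n$ is good for every $t\in\mathcal I$.

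**Step 3: The task gradients.** Let $s=t-n$. If $s$ is good, take $S_t=S$ from Lemma B.5. Otherwise set $S_t=\tau_-I$.

Suppose $s$ is good, and let $A_k$ be the positive semidefinite part of $H_k(p)$. Since $\mathcal L_k(p)\le4h/w_k$, Lemma B.1 gives
$$\|A_k-H_k(p)\|+\|\nabla\mathcal L_k(p)\|\lesssim\sqrt h .$$
Also, $w_kA_k\preceq\sum_jw_jA_j\preceq A+C\sqrt hI\preceq B$. Since $A_k$ is bounded, $\|A_kv\|\lesssim\|v\|_B$ for all $v$.

W.o.p., $\|\theta_t-p\|^2\lesssim\eta\Lambda^2/\omega\ll\sqrt h$. A Taylor expansion at $p$ now gives
$$\nabla\mathcal L_k(\theta_t)=A_k\psi+O(\sqrt h\,\Lambda),\qquad H_k(\theta_t)=A_k+O(\eta^{1/4}).\tag{6}$$
By (2), $\|A_kP^n\|^2\lesssim\omega\le\eta^{2\nu}$. Therefore
$$\frac{2b}\eta\,\mathbb E_s\big[A_j\psi\,(A_k\psi)^\top\big]=A_jS_tA_k+O(\eta^{2\nu}).\tag{7}$$

**Step 4: Time averages.** Let $Y_t=\langle A_j\psi,A_k\psi\rangle$ if $t-n$ is good and $\|\psi\|_B\le\sqrt\eta\,\Lambda$. Let $Y_t=0$ otherwise. Then $|Y_t|\lesssim\eta\Lambda^2$. The truncation has a negligible effect on (7), since $\|\psi\|\lesssim\eta n$ always.

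Along each residue class modulo $n$, the variables $Y_t-\mathbb E_{t-n}Y_t$ are martingale differences. An interval of length at least $\eta^{-3/2}$ contains at least $\frac12\eta^{-2\nu}$ terms of each class. By Azuma's inequality, w.o.p. their average on every such interval is $O(\eta^{1+\nu}\Lambda^3)$.

By (6), w.o.p. $Y_t$ differs from $\langle\nabla\mathcal L_j(\theta_t),\nabla\mathcal L_k(\theta_t)\rangle$ by $O(\eta^{1+\nu/2}\Lambda^2)$ for all $t\in\mathcal I$. Together with (6) and (7), this proves (i) with $\alpha=\nu/3$.

**Step 5: The Gaussian limit.** We use the martingale central limit theorem [18] in the following form. A martingale array with uniformly vanishing increments, whose predictable covariation converges in probability to a constant matrix, converges in law to the centered Gaussian with that covariance.

Conditionally on a good past, $\sqrt{2b/\eta}\,(A_k\psi)_k$ is a sum of martingale differences of size $O(\sqrt\eta)$. The $C_k$ are Lipschitz, so before $\iota$ the conditional covariance of $\xi_i$ is within $o(1)$ of its value at $i=0$. Also, $\eta\sum_{i<n}\|A_kP^i\|_F^2\lesssim1$ by (2). The predictable covariation is therefore, w.o.p., within $o(1)$ of its mean (7).

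Any sequence of good pasts with $\eta\to0$ has a subsequence along which $S_t$ and all $A_k$ converge. Applying the central limit theorem along such subsequences gives convergence uniformly over good pasts. Now (6) and $H_k(\theta_s)=A_k+o(1)$ prove (ii). ∎

### B.5 Proof of Proposition 3.5

The first claim follows from (4), which includes the exit step. For the second, we bound the distance traveled in each stage, with the stopping rules used above.

In Step 1, we have $\|\nabla f\|\lesssim\|\nabla f\|^2(f+h_0)^{-q/2}+h_0^{q/2}$. This follows from Assumption 3.3 when $f\ge h_0$, and from the AM–GM inequality otherwise. Apply the descent inequality to the concave function $(f+h_0)^{1-q/2}$ of $f$ and sum. Using $\eta\le h_0^q$,
$$\eta\sum_{t<N_0}\mathbb E\|\nabla f(\theta_t)\|\lesssim(f(\theta_0)+h_0)^{1-q/2}+\eta N_0h_0^{q/2}=f(\theta_0)^{1-q/2}+o(1).$$
By Doob's inequality, the noise adds $O(\eta\sqrt{N_0})=o(1)$ to the expected maximal displacement.

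Now consider $N\le\eta^{-1+10\nu}/\varepsilon$ steps at scale $\varepsilon$, with time reindexed from zero. Write $p_t=p(\theta_t)$ and $g_t=\nabla f(p_t)$. Lemma B.3 gives $\eta\sum_t\mathbb E\|g_t\|^2\lesssim\varepsilon+\eta^2\mu^2N$. Expand $p$ to second order using Lemma B.2(b,c), and apply Doob's inequality and Cauchy–Schwarz:
$$\mathbb E\max_{t\le N}\|p_t-p_0\|\lesssim\sqrt{\eta N(\varepsilon+\eta^2\mu^2N)}+\eta^2N+\eta\sqrt N=o(1).$$
Since $\|\theta_t-p_t\|=o(1)$, the same holds for $\theta_t$.

The allowed range of $N$ contains $N_\varepsilon$ from (5), because $\varepsilon^{2-q}\lesssim\eta^{20\nu}$. At the last scale it contains $\eta^{-2+\gamma}$. There are boundedly many stages, so Markov's inequality completes the proof. ∎

### B.6 Proof of Theorem 3.6

**Lemma B.6.** *Let $\tau_-I\preceq S\preceq\tau_+I$. For symmetric matrices, write $\langle X,Y\rangle_S=\mathrm{Tr}(XSY)$, and let $|X|_S$ be the associated norm. For positive semidefinite $X,Y,X_k$,*
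$$\langle X,Y\rangle_S\ge-c_\kappa|X|_S|Y|_S,\qquad\Big|\sum_kX_k\Big|_S^2\ge r_\kappa\sum_k|X_k|_S^2 .\tag{8}$$

*Proof.* Work in an eigenbasis of $S$, with eigenvalues $s_i$. Compare the inner products
$$\langle X,Y\rangle_S=\sum_{i,l}\frac{s_i+s_l}2X_{il}Y_{il},\qquad\langle X,Y\rangle_0=\sum_{i,l}\sqrt{s_is_l}\,X_{il}Y_{il}.$$
The second equals $\mathrm{Tr}(XS^{1/2}YS^{1/2})$, so it is nonnegative on positive semidefinite pairs.

The ratio $r_{il}$ of the geometric to the arithmetic mean lies in $[r_\kappa,1]$. Hence
$$\Big|1-\frac{2r_{il}}{1+r_\kappa}\Big|\le\frac{1-r_\kappa}{1+r_\kappa}=c_\kappa .$$
Cauchy–Schwarz gives $\langle X,Y\rangle_S\ge\frac2{1+r_\kappa}\langle X,Y\rangle_0-c_\kappa|X|_S|Y|_S$, which proves the first claim. For the second,
$$\Big|\sum_kX_k\Big|_S^2\ge\Big|\sum_kX_k\Big|_0^2\ge\sum_k|X_k|_0^2\ge r_\kappa\sum_k|X_k|_S^2.\qquad∎$$

*Part (i).* By (6), we may replace $H_k(\theta_t)$ by $A_k\succeq0$ in Theorem 3.4(i). Apply (8) at each time with $X=\sum_ka_kA_k$, $Y=\sum_ka'_kA_k$ and $X_k=a_kA_k$. Then use Cauchy–Schwarz over the window.

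*Part (ii).* By Theorem 3.4(ii) and compactness, it suffices to treat limiting gradients $g_k=A_kS^{1/2}Z$. Here each $A_k\succeq0$ is nonzero and has stable rank at least $r$. For a pair $j,k$, define symmetric matrices $\bar Q$ and $Q$ by
$$Z^\top\bar QZ=\|g_j\|^2+\|g_k\|^2,\qquad Z^\top QZ=\langle g_j,g_k\rangle+\underline c\,Z^\top\bar QZ .$$
Then $-\bar Q\preceq Q\preceq\bar Q$, so $\|Q\|_F^2\le\|\bar Q\|_F^2\le\|\bar Q\|\mathrm{Tr}\,\bar Q$. Lemma B.6 gives $\mathrm{Tr}\,Q\ge x\,\mathrm{Tr}\,\bar Q$. The rank condition gives $\mathrm{Tr}\,\bar Q\ge(r/\kappa)\|\bar Q\|$.

Take $\lambda=x/(4\|\bar Q\|)$ and diagonalize $Q$. Since $z-\frac12\log(1+2z)\le2z^2$ for $|z|\le1/4$,
$$\mathbb P(Z^\top QZ\le0)\le\mathbb Ee^{-\lambda Z^\top QZ}\le e^{-\lambda\mathrm{Tr}Q+2\lambda^2\|Q\|_F^2}\le e^{-x^2r/(8\kappa)} .$$
This event is closed as a condition on $(g_j,g_k)$, so the portmanteau theorem applies. A union bound over pairs finishes the proof. ∎

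### B.7 Proofs of Theorem 3.7 and Corollary 3.8

We use Łojasiewicz's inequality [17]: if $\Phi$ is real-analytic near a zero, then $\|\nabla\Phi\|^2\ge c|\Phi|^q$ near that zero, for some $c>0$ and $q<2$. By compactness, one pair $(c,q)$ works near any compact set of zeros. Applied to $f^\star$, this also shows that $\varepsilon_1$ exists.

*Assumptions 3.1 and 3.2.* The first follows from analyticity and the finiteness of the sample space. For the second,
$$\nabla^2\ell-\nabla\ell\,\nabla\ell^\top=-\nabla^2p_\theta/p_\theta$$
is bounded and has mean zero under $y\sim p_\theta(\cdot|x)$. By Pinsker's and Jensen's inequalities, its mean under $\mathcal D_k$ is $O(\sqrt{\mathcal L_k})$. The same argument applied to $\nabla\ell$ gives $\|\nabla\mathcal L_k\|\lesssim\sqrt{\mathcal L_k}$. Thus $C_k=H_k+O(\sqrt{\mathcal L_k})$. Comparing the two means of $\nabla\ell\,\nabla\ell^\top$ in the same way gives $F_k=H_k+O(\sqrt{\mathcal L_k})$.

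*Assumption 3.3.* Let $\delta$ list the differences $\mathcal D_k(y|x)-p_{\theta^\star}(y|x)$ for prompts of positive probability, omitting one $y$ for each pair $(k,x)$. The mixture loss is jointly analytic and nonnegative in $(\theta,\delta)$ for small $\delta$. Hence $\|\nabla_\delta f\|\lesssim\sqrt f$.

Pinsker's inequality gives $\|\delta\|^2\lesssim\eta^{1+\gamma_0}$. Wherever $f\ge\eta^{1+\gamma_0/2}$, it follows that
$$\|\delta\|\lesssim f^{\beta},\qquad\beta=\frac{1+\gamma_0}{2+\gamma_0}>\frac12 .$$
Choose an odd integer $m$ with $\beta(1-1/m)\ge1/2$. Substitute $\delta_i=e_i^m$, and call the resulting analytic function $\Phi(\theta,e)$. At the points just described,
$$\|\nabla_e\Phi\|\lesssim\sqrt f\,\|\delta\|^{1-1/m}\lesssim f .$$

Let $\mathcal Z$ be the zero set of $f^\star$ in $\Theta_1$. Apply Łojasiewicz's inequality to $\Phi$ on a sufficiently small neighborhood of $\mathcal Z\times\{0\}$. At points of this neighborhood with $f\ge\eta^{1+\gamma_0/2}$,
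$$\|\nabla_\theta f\|^2\ge cf^q-Cf^2\ge\tfrac c2f^q .$$
Outside a neighborhood of $\mathcal Z$, compactness bounds $\|\nabla f^\star\|$ away from zero on $\Theta_1\cap\{f^\star\le\varepsilon_1+o(1)\}$. Since $f\to f^\star$ in $C^1$, the same holds for $\|\nabla f\|$. This proves Assumption 3.3 for any sufficiently small $\gamma\le\gamma_0/2$.

Finally, $S_t=I$, and w.o.p. $f\le\eta^{1-\nu}$ on $\mathcal I$. We may therefore replace $H_k$ by $F_k$ in Theorem 3.4(i). This proves Theorem 3.7. ∎

*Proof of Corollary 3.8.* Condition on the start of each phase, during which the mixture is fixed. W.o.p., every phase that ends before $T_\Theta$ ends with all $\mathcal L_k=o(1)$. The next phase then satisfies the initialization condition for its own mixture.

Apply Step 3 of Appendix B.4 at $t=iT_0$, and define $Y_t$ as in Step 4 with $j=k$. W.o.p.,
$$\|\nabla\mathcal L_k(\theta_t)\|^2=\frac\eta{2b}\|F_k(\theta_t)\|_F^2+(Y_t-\mathbb E_{t-n}Y_t)+o(\eta).$$
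Since $T_0\ge n$, the middle terms are martingale differences of size $O(\eta\Lambda^2)$. W.o.p., their average over $R\ge\eta^{-\gamma}$ phases is $o(\eta)$. Also, $\sigma_k^2=\mathrm{Tr}F_k+o(1)$. Summing the logarithmic weight updates proves the claim. ∎

### B.8 Proof of Theorem 4.1

**(i)** Let $b_k=1$ and $\ell_k=\frac12(\langle v_k,\theta\rangle-\sqrt{\tau_k}\,\chi)^2$, where $\chi$ is a random sign. For a constant $a>0$, take
$$v_{1,2}=a(\kappa^{-1/4},\pm1),\quad v_3=(1,0),\quad v_4=(0,1),\qquad\tau_3=\kappa,\quad\tau_1=\tau_2=\tau_4=1 .$$
Then $H_k=v_kv_k^\top$, $C_k=\tau_kH_k$, and $f$ is strongly convex. The assumptions hold with $\theta_0=0$, and Proposition 3.5 excludes exit from a large ball.

The noise is additive, and $P^{2n}\to0$. By its construction in Lemma B.5, $S_t$ therefore converges as $\eta\to0$ to the solution of
$$HS+SH=2\sum_kw_kC_k,\qquad H=\sum_kw_kH_k .$$
As $a\to0$, this solution tends to $\mathrm{diag}(\kappa,1)$. The limiting value of $\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}$ thus satisfies
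$$\frac{\langle v_1,v_2\rangle}{\|v_1\|\|v_2\|}\cdot\frac{v_1^\top Sv_2}{\|v_1\|_S\|v_2\|_S}\ \xrightarrow[a\to0]{}\ \frac{1-\sqrt\kappa}{1+\sqrt\kappa}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=-c_\kappa .$$
It suffices to fix $a$ small enough.

**(ii)** Let $D_k$ be the Jacobian of $\theta\mapsto x-y^mv_k$. Then $C_k=D_k^\top D_k=H_k+O(\sqrt{\mathcal L_k})$. On $\{f\le1\}$,
$$\|\nabla f\|^2=\|x\|^2+m^2y^{4m-2}\gtrsim f^{2-1/m}.$$
So the assumptions hold with $\varepsilon_1=1$ and $\Theta$ the ball of radius $3$ about the origin. By Proposition 3.5, w.o.p. SGD does not leave this ball.

At $t=\lceil\eta^{-q-\gamma}\rceil$, we have $\theta_{t-n}\to0$ in probability. Every $H_k$ then tends to the same matrix $\mathrm{diag}(I_{K-1},0)$. By Theorem 3.4(ii), the rescaled gradients converge jointly to copies of one nonzero Gaussian vector. Their cosines tend to $1$.

Now let $t=\lceil\eta^{-q+\gamma}\rceil$ with $\gamma<1/4$. Then $t\ge N_0$, so $y_t\to0$ in probability by (4). The two coordinates evolve as
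$$x_{i+1}=(1-\eta)x_i+\eta\bar\chi_i,\qquad y_{i+1}=y_i\big(1-\eta my_i^{m-2}(y_i^m+\tilde\chi_i)\big),$$
with bounded, conditionally centered noises $\bar\chi_i$ and $\tilde\chi_i$. Hence $\mathbb E\|x_t\|^2\lesssim\eta$.

Put $z_i=y_i^{2-2m}$, and stop if $y_i\le\sqrt\eta$ or $\theta_i\notin\Theta$. Before stopping, a second-order expansion gives
$$\mathbb E_iz_{i+1}\le z_i+C\eta+C\eta^2y_i^{-2}\le z_i+C'\eta .$$
By Markov's inequality, the stopped value at time $t$ is at most $\eta^{1-q+\gamma/2}$ with probability $1-o(1)$. This excludes stopping at $y\le\sqrt\eta$ and gives
$$y_t^{2m}=z_t^{-1/(q-1)}\ge\eta^{1-\gamma/2}.$$
Thus $\|x_t\|/y_t^m\to0$ in probability, and $\nabla\mathcal L_k(\theta_t)=-y_t^m\big((v_k,0)+o_{\mathbb P}(1)\big)$. The cosines tend to $-1/(K-1)$.

**(iii)** Use one prompt, binary outputs, and $p_\theta(1)=\pi(\theta)=1/(1+e^{-\theta})$. Let the two domains output $1$ with probabilities $\frac12\pm\delta$, where $\delta^2=\eta^{1-\gamma}$. Take $b_1=b_2=1$ and $\theta_0=\theta^\star=0$. Then $\mathcal L_k(0)=O(\delta^2)$, and the task gradients are $\pi(\theta)-\frac12\mp\delta$.

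Since $|G_t|\le1$ and $\theta(\pi(\theta)-\frac12)\ge4(\pi(\theta)-\frac12)^2$,
$$\mathbb E\theta_{t+1}^2\le\mathbb E\theta_t^2-8\eta\,\mathbb E\big(\pi(\theta_t)-\tfrac12\big)^2+\eta^2 .$$
Telescoping shows that the average of $\mathbb E(\pi(\theta_t)-\frac12)^2$ over any initial interval is at most $\eta/8$. The expected fraction of steps with $|\pi(\theta_t)-\frac12|\ge\delta$ is therefore at most $\eta^\gamma/8$. At every other step, the two gradients have opposite signs. ∎
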